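# Testing Symmetric Markov Chains With Unlabeled States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identity testers for Markov chains are told which observed state corresponds to which state of the model. We ask what this information is worth. Given a symmetric chain $Q$ on $n$ states and one trajectory of an unknown symmetric chain $P$, we must decide whether $P$ is a relabeling of $Q$ or is $\varepsilon$-far from every relabeling, in the spectral distance of Daskalakis, Dikkala and Gravin.

We show that the optimal trajectory length is $\widetilde\Theta(n^{3/2}/\varepsilon)$, against $\Theta(n/\varepsilon)$ with labels. The cost depends on how uneven the model is. If its nonzero off-diagonal entries are within a factor $\kappa$ of each other, the optimal length is $\widetilde\Theta(n\min\{\kappa,\sqrt n\}/\varepsilon)$. For $2\le\kappa\le n^{1/2-\delta}$ we determine it up to constants, as $\Theta_\delta\big(\frac{n\kappa\log n}{\varepsilon\log\kappa}\big)$. We assume nothing about mixing or hitting times.

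## 1 Introduction

A model of a physical system has states with a meaning, such as the conformations of a molecule. An experiment often reports states with arbitrary names, such as the indices produced by a clustering procedure. We can tell when the system returns to a state, but not which state of the model it is. The hypothesis that we can hope to test is then that the observations follow the model under *some* matching of the states.

Daskalakis, Dikkala and Gravin [DDG18] studied how to test a symmetric chain from one trajectory when the matching is given. Building on Kazakos [Kaz78], they measure the difference between two chains by
$$\mathrm{Dist}(P,Q)=1-\rho\Big(\big[\sqrt{P_{xy}Q_{xy}}\,\big]_{x,y}\Big),$$
where $\rho$ is the spectral radius. We keep their setting, with an arbitrary starting state and no restarts, and remove the matching. Writing $Q^\pi_{xy}=Q_{\pi(x)\pi(y)}$, we want to distinguish, with probability at least $2/3$,
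$$P=Q^\pi\text{ for some permutation }\pi\qquad\text{versus}\qquad \mathrm{Dist}(P,Q^\pi)\ge\varepsilon\text{ for all }\pi. \tag{1}$$
We call this *isomorphism testing*.

A permutation has only about $n\log n$ bits, and the labeled problem already needs $\Omega(n/\varepsilon)$ steps. One might expect the labels to be worth a logarithmic factor. The following example suggests otherwise.

**The Hidden Heavy Edges Example.** Take the lazy walk on the complete graph, and make about $n$ of its edges $\sqrt n$ times heavier. Testers that use $m\ll n^2$ steps rely on *collisions*, that is, edges crossed twice. The ordinary edges produce about $m^2/n^2$ collisions. The heavy edges carry almost none of the mass, yet produce about as many. With labels we can discard them. Without labels we must first find them, and a typical heavy edge is not crossed at all until $m\approx n^{3/2}$.

**Our Results.** The *spread* of $Q$ is the largest ratio between two of its nonzero off-diagonal entries. Let $m^*(n,\varepsilon,\kappa)$ be the least trajectory length at which (1) can be solved for every symmetric $Q$ of spread at most $\kappa$, where $2\le\kappa\le\infty$. The spread of $P$ is unrestricted. Theorems 4.2 and 5.1 show that, for $\varepsilon$ below a constant,
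$$\Omega\Big(\frac{n^{3/2}}{\varepsilon\log^{5/2}n}\Big)\le m^*(n,\varepsilon,\infty)\le O\Big(\frac{n^{3/2}}{\varepsilon}\Big).$$
They also show that, for fixed $\delta>0$ and $\varepsilon\le\varepsilon_0(\delta)$,
$$m^*(n,\varepsilon,\kappa)=\Theta_\delta\Big(\frac{n\kappa\log n}{\varepsilon\log\kappa}\Big)\qquad\text{whenever }2\le\kappa\le n^{1/2-\delta}.$$

So for simple random walks on regular graphs the labels are worth at most a factor $\log n$, while for weighted graphs they can be worth about $\sqrt n$. Slow mixing is not the cause: for constant $\varepsilon$, our hard instances mix in $O(1)$ steps.

The upper bound applies to any finite class of models. For a single model it gives $O(n/\varepsilon)$, the labeled rate conjectured in [DDG18]. Our bounds concern trajectory length only, as the tester enumerates the class.

**Related Work.** The tester of [DDG18] needs a trajectory longer than the hitting time of $Q$. Cherapanamjeri and Bartlett [CB19] removed this dependence using $\widetilde O(n/\varepsilon^4)$ steps, and Fried and Wolfer [FW22] extended their result to reversible chains. Repeating such a test until a union bound over all $\pi$ applies solves (1) in $\widetilde O(n^2/\varepsilon^4)$ steps. Learning $P$ takes $\widetilde\Theta(n^2/\varepsilon)$ steps [BKW26]. We know of no earlier subquadratic upper bound or superlinear lower bound for (1).

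Fischer and Matsliah [FM08] test isomorphism of unweighted graphs by adjacency queries. Micali and Zhu [MZ16] reconstruct graphs from anonymous walks with restarts. Fei [Fei26] tests properties of the support of a distribution on edges. With i.i.d. edges and constant accuracy in total variation, the high-confidence tester of [DGPP18] and a union bound already give $\widetilde O(n^{3/2})$ samples for isomorphism. That argument does not handle trajectories or benefit from a small spread.

Our tester follows the learn-then-test strategy of [ADK15], with averaged Bayesian predictions as the learner [YB99]. Our lower bound combines moment matching [VV11, WY19] with the second moment method for correlated random graphs. The decomposition into edge orbits in Lemma 5.5 is from Wu, Xu and Yu [WXY23], truncation by subgraph density appears in Ding and Du [DD23], and the passage to counting unlabeled graphs appears in Feng [Fen25]. We need a colored and asymmetric version, which we prove in full.

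**Organization.** Section 2 fixes notation. Section 3 relates Dist to the states that a trajectory visits often. Section 4 gives the tester, Section 5 the lower bound, and Section 6 some open questions.

## 2 Preliminaries

Logarithms are natural, $t_+=\max\{t,0\}$, and $v(S)=\sum_{y\in S}v_y$. Row $x$ of $P$ is $P_x$. We write $h^2(p,r)=\frac12\sum_y(\sqrt{p_y}-\sqrt{r_y})^2$ for the squared Hellinger distance, KL for relative entropy and TV for total variation. Recall that $h$ is a metric, KL is convex, and $2h^2\le \mathrm{KL}$.

We use two classical inequalities. Let $A$ be the histogram of $a$ independent samples from $p$, and let $\psi_y$ be $L_y$-Lipschitz on the nonnegative integers. The Efron–Stein inequality, applied by deleting one sample at a time, gives
$$\mathrm{Var}\sum_y\psi_y(A_y)\le\sum_y ap_yL_y^2. \tag{2}$$
Markov's inequality for polynomials says that if $\deg f\le d$, then in the supremum norm
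$$\|f'\|_{[0,K]}\le (2d^2/K)\,\|f\|_{[0,K]}. \tag{3}$$

## 3 Distance Along a Trajectory

Our tester spends the first visits to each state on learning. We show that the remaining visits still witness the distance from $P$ to all other chains at once. The proof tracks the Dirichlet form of the square root of the visit counts, a quantity familiar from Donsker–Varadhan theory.

**Lemma 3.1.** *Let $a\ge1$ and $m=12an$. Let $X_0,\dots,X_m$ be a trajectory of a symmetric chain $P$, and $N_x=|\{t<m:X_t=x\}|$. With probability at least $0.95$, every symmetric chain $Q$ satisfies*
$$\sum_x(N_x-2a)_+\,h^2(P_x,Q_x)\ge \frac m8\,\mathrm{Dist}(P,Q)-20n .$$

*Proof.* Let $\mathcal E(v)=\frac12\sum_{x,y}P_{xy}(v_x-v_y)^2$ and $u_t(x)=\sqrt{a+|\{s<t:X_s=x\}|}$, so that $\mathcal E(u_0)=0$. If $X_t=x$, then
$$\mathcal E(u_{t+1})-\mathcal E(u_t)=\sum_{y\ne x}P_{xy}\Big(1-\frac{2u_t(y)}{u_t(x)+u_{t+1}(x)}\Big)\le\sum_yP_{xy}\Big(1-\frac{u_{t+1}(y)}{u_{t+1}(x)}\Big).$$
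Since $1-z\le\log(1/z)$, this is at most the expectation of $\log u_{t+1}(X_t)-\log u_{t+1}(X_{t+1})$ given $X_0,\dots,X_t$. The sum of these differences over $t<m$ is
$$\sum_{t<m}\log\frac{u_{t+1}(X_t)}{u_t(X_t)}+\log\frac{u_0(X_0)}{u_m(X_m)}\le\frac12\sum_x\log\Big(1+\frac{N_x}a\Big)\le\frac n2\log13 .$$
Hence $\mathcal E(u_m)\le26n$ with probability at least $0.95$.

On this event let $v=(u_m-\sqrt{3a})_+$. Then
$$\mathcal E(v)\le26n,\qquad v_x^2\le(N_x-2a)_+,\qquad \|v\|_2\ge\sqrt m-\sqrt{3an}=\sqrt m/2 .$$
Fix $Q$, and let $R_{xy}=\sqrt{P_{xy}Q_{xy}}$. We have $R_{xy}\le\frac32P_{xy}+\frac12(\sqrt{P_{xy}}-\sqrt{Q_{xy}})^2$ and $(v_x-v_y)^2\le v_x^2+v_y^2$. By symmetry,
$$\begin{aligned}\mathrm{Dist}(P,Q)\|v\|_2^2\le v^\top(I-R)v&=\sum_xh^2(P_x,Q_x)v_x^2+\frac12\sum_{x,y}R_{xy}(v_x-v_y)^2\\&\le2\sum_xh^2(P_x,Q_x)v_x^2+\frac32\mathcal E(v).\end{aligned}$$
The three bounds on $v$ finish the proof. ∎

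## 4 Isomorphism Testing of Symmetric Markov Chains

We solve the following more general problem. Problem (1) is the case $\mathcal C=\{Q^\pi\}$.

> **Input:** $\varepsilon\in(0,1]$; a finite class $\mathcal C$ of symmetric chains on $[n]$ whose nonzero off-diagonal entries lie in $[\alpha,\kappa\alpha]$, where $\kappa\ge2$; a trajectory of a symmetric chain $P$.
>
> **Output:** Accept if $P\in\mathcal C$. Reject if $\mathrm{Dist}(P,Q)\ge\varepsilon$ for all $Q\in\mathcal C$.

**Our approach.** We group the transitions out of each state into batches of size $a$. One batch yields a guess $r$ for the row. The next batch suggests which destinations are more likely than $r$ claims. The third is scored according to whether those destinations recur.

If $P\in\mathcal C$, the guesses have expected total relative entropy error at most $\log|\mathcal C|$. They may still miss heavy edges, so we cap the score of a single transition. A parameter $\lambda\in[\frac1{50n},\frac1{50}]$ controls the cap. Set
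$$\Gamma=\min\Big\{\frac1{\lambda\log(1/\lambda)},\frac{\kappa}{\log\kappa}\Big\}\ge1,\qquad T=\lambda n^2+\Gamma\log|\mathcal C| .$$

**A Capped Collision Score.** Fix a state $x$, a distribution $r$, and a histogram $A$ of $a$ samples. Put $\nu=ar$ and $\theta_y=\lambda/(\nu_y+\lambda)$. The sets $S_1=\{x\}$ and $S_2=\{y\ne x:r_y<\alpha/4\}$ are compared with $r$ only through their total mass. Let $f_y=0$ on these sets, and define
$$f_y=(1-\theta_yr_y)^a-(1-\theta_y)^{A_y}\quad(y\notin S_1\cup S_2),\qquad \beta=\lambda\sum_{i=1,2}\Big(\sqrt{A(S_i)}-\sqrt{\nu(S_i)}\Big)^2 .$$
The *score* of a transition $x\to y$ is $f_y-\langle f,r\rangle+\beta/a$. If $y\sim p$ and $\mu=ap$, the score has mean $G/a$ and variance at most $V/a$, where
$$G=\sum_y(\mu_y-\nu_y)f_y+\beta,\qquad V=\sum_y\mu_yf_y^2 .$$

**Lemma 4.1.** *Let $A$ be the histogram of $a$ independent samples from $p$.*

1. *If $p_y\le\kappa\alpha$ for all $y\neq x$, then $\mathbf E[G_++V]=O\big(\lambda\Gamma a\,\mathrm{KL}(p\|r)+\lambda^2n\big)$.*
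2. *For every $p$, $\ \mathbf E\big[\big(\frac\lambda8ah^2(p,r)-\lambda\nu(S_2)-G+\frac V4\big)_+\big]=O(\lambda^2n)$.*

*Proof.* Note that $\lambda=O(\lambda^2n)$. For $y\notin S_1\cup S_2$ let $z_y=\mu_y/(\nu_y+\lambda)$, so that $\theta_y\mu_y=\lambda z_y$. Call $y$ *tame* if $z_y\le24$, and *wild* otherwise. Write $d_y=(\sqrt{\mu_y}-\sqrt{\nu_y})^2$, so that $\sum_yd_y=2ah^2(p,r)$.

*Tame states.* Let $G_0$ and $V_0$ be their contributions to $G$ and $V$, and let $\chi=\sum_{\rm tame}(\mu_y-\nu_y)^2/(\nu_y+\lambda)$. Both $\theta_y\mu_y$ and $\theta_y\nu_y$ are at most $1/2$. The mean value theorem gives
$$\mathbf Ef_y=(1-\theta_yr_y)^a-(1-\theta_yp_y)^a=c_y\theta_y(\mu_y-\nu_y),\qquad c_y\in[\tfrac12,1].$$
Also $f_y$ is $\theta_y$-Lipschitz in $A_y$. Put $U=2\sum_{\rm tame}\mu_y(f_y-\mathbf Ef_y)^2$. Using (2) and $48\lambda\le1$,
$$\tfrac12\lambda\chi\le\mathbf EG_0\le\lambda\chi,\qquad \mathrm{Var}\,G_0\le24\lambda^2\chi,\qquad V_0\le U+\lambda\chi,\qquad\mathbf EU=O(\lambda^2n). \tag{4}$$

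*The two special sets.* Let $D=\sum_i(\sqrt{\mu(S_i)}-\sqrt{\nu(S_i)})^2$ and $D'=\sum_i(\sqrt{A(S_i)}-\sqrt{\mu(S_i)})^2$. Then
$$D\le\sum_yd_y,\qquad\mathbf ED'\le2,\qquad \lambda(D/2-D')\le\beta\le2\lambda(D+D'). \tag{5}$$

*Wild states.* Here $\nu_y\le\mu_y/24$. Write $f_y=g_y-g_y^0$, where $g_y=1-(1-\theta_y)^{A_y}$. Then
$$\tfrac12\min\{1,\theta_yA_y\}\le g_y\le\min\{1,\theta_yA_y\},\qquad 0\le g^0_y\le\lambda .$$

*Part 1.* A tame term of $\chi$ is at most $36d_y$, so $\chi$ and $D$ are $O(a\,\mathrm{KL}(p\|r))$. By (4) and (5),
$$\mathbf E\big[|G_0|+V_0+\beta\big]=O\big(\lambda a\,\mathrm{KL}(p\|r)+\lambda^2n\big).$$
For a wild state, $(\mu_y-\nu_y)f_y\le\mu_yg_y$ and $f_y^2\le g_y+\lambda^2$. It therefore adds at most $3\mu_y\min\{1,\lambda z_y\}$ to $\mathbf E[G_++V]$. Since $24<z_y\le4\kappa$ and $z/\log z$ increases for $z\ge e$, we have $\min\{1,\lambda z_y\}\le4\lambda\Gamma\log z_y$. Finally,
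$$a\,\mathrm{KL}(p\|r)=\sum_y\Big(\mu_y\log\frac{\mu_y}{\nu_y}-\mu_y+\nu_y\Big),$$
where all terms are nonnegative and each wild term is at least $\frac12\mu_y\log z_y$. This proves Part 1.

*Part 2.* For a wild state, $\mu_y-\nu_y-\mu_yf_y/4$ lies in $[\mu_y/2,2\mu_y]$. Moreover $\theta_y\mu_y\ge24\lambda$ and $\mu_y\ge24\lambda\max\{1,\mu_y\}$. With $B_y=\min\{A_y,\max\{1,\mu_y\}\}$, it follows that
$$(\mu_y-\nu_y)f_y-\tfrac14\mu_yf_y^2\ge\tfrac12\mu_yg_y-2\lambda\mu_y\ge\lambda(6B_y-2\mu_y).$$
We have $\mathbf EB_y\ge\mu_y/2$. Indeed, for $\mu_y\le1$ the mean is at least $1-e^{-\mu_y}$. For $\mu_y>1$ it equals $\mu_y-\frac12\mathbf E|A_y-\mu_y|\ge\mu_y-\frac12\sqrt{\mu_y}$.

Let $\zeta=\sum_{\rm wild}\mu_y$ and $t=\lambda(\chi+\zeta)/8$, and set
$$Z=G_0-\lambda\chi/4+\lambda\sum_{\rm wild}(6B_y-2\mu_y).$$
By (2) and (4), $\mathbf EZ\ge2t$ and $\mathrm{Var}\,Z=O(\lambda t)$. If $t>0$, then $(t-Z)_+\le(Z-\mathbf EZ)^2/(4t)$, and if $t=0$, then $Z=0$. Thus $\mathbf E(t-Z)_+=O(\lambda)$. So far we have
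$$G-V/4\ge Z-U/4+\lambda(D/2-D'). \tag{6}$$

It remains to compare $t$ with the Hellinger distance. A tame state has $d_y\le2(\mu_y-\nu_y)^2/(\nu_y+\lambda)$ if $\max\{\mu_y,\nu_y\}\ge\lambda$, and $d_y\le\lambda$ otherwise. A wild state has $d_y\le\mu_y$. Using $d_y\le\mu_y+\nu_y$ on $S_2$, the special sets contribute at most $2D+3\nu(S_2)$ to $\sum_y d_y$. Hence
$$ah^2(p,r)\le\chi+\zeta+D+\lambda n+2\nu(S_2).$$
Together with (6), this bounds the positive part in the statement by $(t-Z)_++U/4+\lambda D'+\lambda^2n$, whose mean is $O(\lambda^2n)$. ∎

We can now state the tester. It uses $m=12an$ steps, where $a=\lceil C_0T/(\varepsilon n)\rceil$ and $C_0$ is a large absolute constant.

> **Algorithm 1: Predict, Count and Score.**
>
> 1. For each $t<m$, let $\hat p_t$ be the average of the rows $Q_{X_t}$ over $Q\in\mathcal C$, with weights proportional to $\prod_{s<t}Q_{X_sX_{s+1}}$. If all weights vanish, let $\hat p_t$ be uniform.
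> 2. Split the transitions out of each state $x$ into consecutive batches $(x,1),(x,2),\dots$ of size $a$. Each completed batch $(x,j)$ opens a *round* $b$, with state $x_b=x$. Let $r_b$ be the average of $\hat p_t$ over this batch.
> 3. In round $b$, score the observed transitions of batch $(x,j+2)$ using $r_b$ and the histogram $A_b$ of batch $(x,j+1)$. Let $k_b\in[0,a]$ be their number. Let $\Sigma$ be the total score over all rounds.
> 4. Accept if and only if both conditions hold: (a) some $Q\in\mathcal C$ has $\sum_bk_bh^2(r_b,Q_{x_b})\le\varepsilon m/1000$; (b) $\Sigma\le\lambda\varepsilon m/1000$.

**Theorem 4.2.** *From any starting state, Algorithm 1 is correct with probability at least $2/3$ and uses $O(T/\varepsilon)$ steps. In particular,*
$$m^*(n,\varepsilon,\kappa)=O\Big(\frac1\varepsilon\min\Big\{\frac{n\kappa\log n}{\log\kappa},\ n^{3/2}\Big\}\Big).$$

*Proof.* We have $T\ge n/50$ and $\lambda T\ge1/2500$, and at most $12n$ rounds open.

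For the analysis, continue the trajectory forever. Symmetric chains are recurrent, so every opened round has a histogram $A_b$. By the strong Markov property, given the history when the round opens, $A_b$ is the histogram of $a$ independent samples from $P_{x_b}$. Lemma 4.1 therefore applies conditionally to the quantities $G_b,V_b$ of each round.

The rule that scores a transition is determined before that transition occurs. Hence
$$\Sigma=\sum_b\frac{k_b}aG_b+M,$$
where $M$ is the final value of a martingale. Its increments are bounded by $2$, and its predictable variance is at most $\mathcal V=\sum_b\frac{k_b}aV_b$. The numbers $k_b$ may depend on the histograms, which is why Lemma 4.1 bounds positive parts.

Suppose first that $P\in\mathcal C$. The product $\prod_t\hat p_t(X_{t+1})$ is the average likelihood over $\mathcal C$, so it is at least $|\mathcal C|^{-1}\prod_tP_{X_tX_{t+1}}$. By convexity,
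$$\mathbf E\sum_ba\,\mathrm{KL}(P_{x_b}\|r_b)\le\mathbf E\sum_{t<m}\mathrm{KL}(P_{X_t}\|\hat p_t)\le\log|\mathcal C|.$$
Thus the sum in (a), taken at $Q=P$, has mean at most $T$. Part 1 of Lemma 4.1 gives $\mathbf E\sum_b((G_b)_++V_b)=O(\lambda T)$. So $\mathbf E\Sigma_+=O(\lambda T+\sqrt{\lambda T})=O(\lambda T)$. For large $C_0$, both conditions hold with probability at least $2/3$.

Now suppose that $P$ is $\varepsilon$-far from every member of $\mathcal C$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbf E\exp(-M/4-\mathcal V/16)\le1$. So $M\ge-\mathcal V/4-12$ with probability at least $0.95$. The positive parts in Part 2 of Lemma 4.1, summed over rounds, are $O(\lambda T)$ with probability at least $0.95$. On these two events,
$$\Sigma/\lambda\ge\sum_bk_b\Big(\tfrac18h^2(P_{x_b},r_b)-r_b(S_2)\Big)-O(T),$$
where $S_2$ is the set belonging to round $b$.

Assume also the event of Lemma 3.1, and suppose that (a) holds for some $Q$. For $y\in S_2$, the entry $Q_{x_by}$ is either zero or at least $4r_b(y)$. Hence $r_b(S_2)\le2h^2(r_b,Q_{x_b})$. Also $h^2(P_x,r_b)\ge\frac12h^2(P_x,Q_x)-h^2(r_b,Q_x)$. Exactly $(N_x-2a)_+$ transitions out of $x$ are scored, so
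$$\frac\Sigma\lambda\ge\frac1{16}\Big(\frac{\varepsilon m}8-20n\Big)-\frac{3\varepsilon m}{1000}-O(T)>\frac{\varepsilon m}{1000}$$
for large $C_0$. Then (b) fails. The algorithm therefore rejects with probability at least $0.85$.

For isomorphism testing, $\log|\mathcal C|\le n\log n$. The choices $\lambda=\frac1{50n}$ and $\lambda=\frac1{50\sqrt n}$ give the two bounds. ∎

## 5 A Lower Bound for Isomorphism Testing of Symmetric Markov Chains

**Theorem 5.1.**

1. *For every $\delta\in(0,1/2)$ there are $c,\varepsilon_0>0$ such that, for all large $n$, all $\varepsilon\le\varepsilon_0$ and all $2\le\kappa\le n^{1/2-\delta}$,*
$$m^*(n,\varepsilon,\kappa)\ge \frac{c\,n\kappa\log n}{\varepsilon\log\kappa}.$$
2. *There are absolute constants $c,\varepsilon_0>0$ such that, for all large $n$, all $\varepsilon\le\varepsilon_0$ and all $\kappa\ge2$,*
$$m^*(n,\varepsilon,\kappa)\ge\frac{cn}\varepsilon\min\Big\{\frac\kappa{\log^4n},\frac{\sqrt n}{\log^{5/2}n}\Big\}.$$

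*Proof of Theorem 5.1.* The model gives weight $1$ to most pairs of states, and larger weights to a random graph of heavy pairs. The alternative gives weight $0$ or $2$ to most pairs. Its heavy pairs are chosen to cancel the effect of this change on collisions. The tester knows the heavy graph of the model, so we must also show that relabeling makes this knowledge nearly useless.

We use integers $d\ge2$ and $k\ge1$, a number $K\in[8d^4,n^{0.6}]$, and a small constant $\eta>0$. All are chosen at the end. Put $s=kK/(20n)$, which will be less than $1$.

**The chains.** Let $\omega$ assign a weight in $[0,K]$ to each unordered pair of distinct states. With probability $1-\eta$, a step of $P^\omega$ is a *jump* to a uniformly random state. Otherwise it is a *local step*. Every pair $e$ then fires independently with probability $\omega_e/(20n)$. The walk moves from $x$ to $y$ if $xy$ is the only firing pair that meets $\{x,y\}$, and stays put if there is no such $y$. For $x\ne y$,
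$$P^\omega_{xy}=\frac{1-\eta}n+\eta\,\frac{\omega_{xy}}{20n}\prod_{u\ne x,y}\Big(1-\frac{\omega_{xu}}{20n}\Big)\Big(1-\frac{\omega_{yu}}{20n}\Big).$$

This chain is symmetric, has spread at most $1+\eta K$, and is relabeled when $\omega$ is. The same holds for the lazy chain $P^\omega_\tau=(1-\tau)I+\tau P^\omega$, where $0<\tau\le1$. Call $\omega$ *balanced* if $\sum_y\omega_{xy}\le5n$ for all $x$. The product above is then at least $1/2$.

**Lemma 5.2.** *There is $\varepsilon_0=\varepsilon_0(\eta)>0$ with the following property. If $\omega$ is balanced with all weights at least $1$, and $\omega'$ vanishes on at least a fifth of the pairs, then $P^{\omega'}_\tau$ is $\tau\varepsilon_0$-far from every relabeling of $P^\omega_\tau$.*

*Proof.* The hypotheses are invariant under relabeling, so we need only consider $Q=P^\omega$ and $P=P^{\omega'}$. Let $g_x=\frac12\sum_{y\ne x}(\sqrt{P_{xy}}-\sqrt{Q_{xy}})^2$. Where $\omega'$ vanishes, $P_{xy}=\frac{1-\eta}n$ and $Q_{xy}\ge\frac{1-\eta}n+\frac\eta{40n}$. Hence $\sum_xg_x=\Omega(\eta^2n)$.

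Let $R$ have off-diagonal entries $\sqrt{P_{xy}Q_{xy}}$ and diagonal entries $(P_{xx}+Q_{xx})/2$. Then $R\mathbf 1=\mathbf 1-g$ and $R\le(P+Q)/2$ entrywise. As in [BKW26, Lemma 4.2],
$$R^2\mathbf 1\le\frac{P+Q}2(\mathbf 1-g)\le\Big(1-\frac{1-\eta}n\sum_xg_x\Big)\mathbf 1 .$$
So $\rho(R)\le1-\Omega(\eta^2)$. The entrywise geometric mean of the two lazy chains is at most $(1-\tau)I+\tau R$, which proves the lemma. ∎

We next replace the trajectory by independent data. The *table* of $\omega$ consists of $k$ bits for each pair $e$. All bits are independent, and those of $e$ have mean $\omega_e/(20n)$.

**Lemma 5.3.** *Suppose $\eta\le\min\{e^{-8},n^{-16/k}\}$. Given only the table of a balanced $\omega$, one can simulate $nk$ steps of $P^\omega$ from a uniform start, up to total variation error $1/n$.*

*Proof.* For a local step from $x$, read a fresh bit of each pair containing $x$. If exactly one pair $xy$ fires, also read a fresh bit of each other pair containing $y$. Say that the step *touches* $x$, and in the latter case also $y$. With unlimited bits the simulation is exact. The table suffices if no state is touched more than $k/2$ times.

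The jumps divide the local steps into independent, possibly empty runs, of which we need at most $nk$. A run has length $\ell$ with probability at most $\eta^\ell$. Given its length, the position at each step is uniform, so each step touches a fixed state with probability at most $2/n$. The number $\xi$ of touches of that state in one run thus satisfies
$$\mathbf E\,\eta^{-\xi/2}\le1+\sum_{\ell\ge1}\frac{2\ell}n\eta^{\ell/2}\le1+\frac1n .$$
So the state is touched more than $k/2$ times with probability at most $e^k\eta^{k/4}\le\eta^{k/8}\le n^{-2}$. Take a union bound over states. ∎

**Lemma 5.4.** *There are finitely supported distributions $\mu_0,\mu_1$ on $[0,K]$ with the following properties.*

- *Their first $d$ moments agree, and $\mu_1(\{0\})\ge1/4$.*
- *$\mu_0$ has mass $1-p$ at $1$, where $d^4/K^2\le p\le2d^4/K^2$. The rest lies on at most $q=d+2$ points of $[2,K]$.*

*Moreover, i.i.d. weights from $\mu_0$ and from $\mu_1$ give tables whose laws are within total variation $n^2s^{d+1}$.*

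*Proof.* On polynomials of degree at most $d$, define $\Lambda f=\frac12(f(0)+f(2))-f(1)$. Since $K\ge8d^2$, (3) implies $\|f\|_{[0,K]}\le2\|f\|_{[2,K]}$. Put $p'=2d^4/K^2$. Two more applications of (3) give
$$|\Lambda f|\le\tfrac12\|f''\|_{[0,K]}\le2p'\|f\|_{[2,K]} .$$

The dual unit ball of $\|\cdot\|_{[2,K]}$ is the convex hull of the signed point evaluations. By Carathéodory's theorem, $\Lambda f=\int f\,d\sigma_+-\int f\,d\sigma_-$ for nonnegative measures of combined mass $2p'$, supported on at most $d+2$ points of $[2,K]$. Since $\Lambda1=0$, each has mass $p'$. With $\delta_u$ denoting the point mass at $u$, take
$$\mu_0=\frac{\delta_1+\sigma_+}{1+p'},\qquad\mu_1=\frac{\frac12\delta_0+\frac12\delta_2+\sigma_-}{1+p'} .$$

For the last claim, write each bit of a pair $e$ as the product of two independent bits, with means $K/(20n)$ and $\omega_e/K$. Except with probability $s^{d+1}$, at most $d$ of the $k$ first factors equal $1$. Given such first factors, the probability of any outcome is a polynomial of degree at most $d$ in $\omega_e$. It therefore has the same average under $\mu_0$ and $\mu_1$. Sum the errors over all pairs. ∎

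Lemma 5.4 compares two random chains, whereas our model must be fixed and known to the tester. The next lemma lets the unknown permutation supply the randomness.

Let $H$ be a random graph $G(n,p)$ whose edges have i.i.d. colors from a set of size at most $q$. Obtain $F$ by relabeling $H$ uniformly at random and keeping each colored edge independently with probability $s$. Let $\mathsf F_H$ be the law of $F$ given $H$, and $\mathsf F$ its unconditional law.

**Lemma 5.5.** *Put $z=qs$, $\Delta=nps$ and $c_0=10^{-6}$. If*
$$z\le c_0\qquad\text{and}\qquad\Delta\le\max\Big\{\frac12,\ \frac{c_0\log(1/z)}{\log(eq/p)}\Big\}, \tag{7}$$
*then $\mathbf E_H\,\mathrm{TV}(\mathsf F_H,\mathsf F)\le1/6$.*

*Proof.* Set $\gamma=0$ if $\Delta\le1/2$, and $\gamma=20\Delta$ otherwise. Call a graph *thin* if each connected subgraph, on $v$ vertices say, has at most $v-1+\gamma v$ edges.

The underlying graph of $F\sim\mathsf F$ is $G(n,\Delta/n)$, and it is thin with probability at least $23/24$. Indeed, for $\gamma=0$ the expected number of cycles is at most $\sum_{\ell\ge3}2^{-\ell}/(2\ell)\le1/24$. Otherwise $\gamma\ge10$, and the probability that some $v$ vertices span at least $\gamma v$ edges is at most
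$$\sum_{v=1}^n\Big(\frac{en}v\Big)^v\Big(\frac{ev}{40n}\Big)^{10v}<\frac1{24}.$$

Let $L=\mathsf F_H(F)/\mathsf F(F)$. From now on we take expectations with $H$ and $F$ independent. Expanding $L^2$ over two relabelings and averaging over $H$ gives
$$\mathbf E\big[L^2\mathbf 1_{F\text{ thin}}\big]=\mathbf E_\sigma\sum_{F\text{ thin}}\ \prod_e M(F_e,F_{\sigma e}).$$
Here $\sigma$ is a uniform permutation acting on pairs, and $F_e=0$ denotes a missing edge. The matrix $M$ is the conditional law of one subsample of a pair of $H$ given another, conditionally independent, subsample. For distinct colors $i,j$,
$$M(i,i)=s,\quad M(i,j)=0,\quad M(i,0)=1-s,\qquad \sum_{i\neq0}M(0,i)=s':=\frac{ps(1-s)}{1-ps}\le s .$$

The product factors over the orbits of $\sigma$ on pairs. Consider an orbit of length $\ell$. Its assignments with no zero have total weight at most $qs^\ell\le z^\ell$. In the other assignments of positive weight, each run of nonzero values has one color. Summing over these colors reduces $M$ to a two-state chain with eigenvalues $1$ and $s-s'$. These assignments therefore have total weight $1+(s-s')^\ell-s^\ell\le1$.

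If $F$ is thin, the union $J$ of the orbits contained in $F$ is thin and $\sigma$-invariant. By Burnside's lemma,
$$\mathbf E\big[L^2\mathbf 1_{F\text{ thin}}\big]\le\mathbf E_\sigma\sum_{J\text{ thin},\ \sigma J=J}z^{|J|}=\sum_{[J]}z^{|J|}, \tag{8}$$
where $|J|$ counts edges and $[J]$ ranges over isomorphism classes of thin graphs on $[n]$.

A connected graph on $v$ vertices consists of a spanning tree, for which there are at most $4^{v-1}$ shapes, and $j$ further edges. For $2\le v\le n$ and $\gamma>0$, the identity $zp/q=\Delta/n$ and (7) give
$$\sum_{j\le\gamma v}\frac{(zv^2/2)^j}{j!}\le\Big(\frac qp\Big)^{\gamma v}e^{\Delta v/2}\le\Big(\frac{eq}p\Big)^{\gamma v}\le z^{-v/4}\le z^{-(v-1)/2}.$$
For $\gamma=0$ the sum equals $1$, so the final bound holds too. The connected thin classes with at least one edge thus have total weight at most $\sum_{v\ge2}(4\sqrt z)^{v-1}<0.005$. A class is determined by its components, so (8) is at most $1/(1-0.005)<1.01$.

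Finally, $\mathbf E_HL=1$ for each $F$. By Cauchy–Schwarz,
$$\mathbf E_H\mathrm{TV}(\mathsf F_H,\mathsf F)=\tfrac12\mathbf E|L-1|\le\tfrac1{24}+\tfrac12\sqrt{1.01-\tfrac{23}{24}}<\tfrac16 .\qquad∎$$

**Combining the lemmas.** Assume (7), the hypothesis of Lemma 5.3, and $n^2s^{d+1}=o(1)$. The common mean of $\mu_0$ and $\mu_1$ is at most $1+pK\le5/4$. As $K\le n^{0.6}$, a Chernoff bound shows that i.i.d. weights from either are balanced with probability $1-o(1)$.

Draw $\omega$ i.i.d. from $\mu_0$. Let $H$ be the graph of pairs of weight greater than $1$, colored by weight. Let $\mathsf B_w$ be the law of the $k$ bits of a pair of weight $w$. For $1\le w\le K$ we have, pointwise,
$$\mathsf B_w\ge\Big(1-\frac w{20n}\Big)^k\mathsf B_1\ge(1-s)\mathsf B_1 .$$
So $\mathsf B_w=(1-s)\mathsf B_1+s\mathsf B'_w$ for some distribution $\mathsf B'_w$. The table of a random relabeling of $\omega$ can therefore be generated from $F$ alone: use $\mathsf B'_w$ on edges of color $w$, and $\mathsf B_1$ elsewhere.

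By Lemmas 5.4 and 5.5, we can now *fix* a balanced $\omega\ge1$ for which the following two tables are within total variation $1/6+o(1)$:

- the table of a uniformly random relabeling of $\omega$;
- the table of weights $\omega'$ drawn i.i.d. from $\mu_1$.

For $\varepsilon\le\varepsilon_0$, let $\tau=\varepsilon/\varepsilon_0$ and take $P^\omega_\tau$ as the model. By Lemma 5.2, $P^{\omega'}_\tau$ is $\varepsilon$-far from all its relabelings with probability $1-o(1)$.

A lazy trajectory of length $m\le nk/(100\tau)$ uses more than $nk$ steps of the underlying chain with probability at most $0.01$. By Lemma 5.3, a tester for such trajectories would distinguish the two tables with advantage at least $1/3-0.02-o(1)$. This is a contradiction, so
$$m^*(n,\varepsilon,\kappa)\ge\frac{\varepsilon_0\,nk}{100\,\varepsilon}\qquad\text{whenever }\kappa\ge1+\eta K. \tag{9}$$

**Choice of parameters.** Note that $\Delta\le kd^4/(10K)$.

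For Part 1, take $d=\lceil2/\delta\rceil$, $K=4d^4\kappa$ and $k=\lfloor c_1\kappa\log n/\log\kappa\rfloor$. For large $n$ we have $z\le n^{-\delta}$, and hence $n^2s^{d+1}=o(1)$. Also $\log(eq/p)=O_\delta(\log\kappa)$ and $\Delta\le c_1\log n/\log\kappa$, so (7) holds for a small $c_1=c_1(\delta)$. Since $k\ge c_1\log n$, a constant $\eta=\eta(\delta)\le1/(8d^4)$ satisfies the hypothesis of Lemma 5.3. Then $1+\eta K\le\kappa$, and (9) gives Part 1.

For Part 2, the range $\kappa\le n^{1/4}$ follows from Part 1. By monotonicity in $\kappa$, we may assume $n^{1/4}\le\kappa\le10^{-3}\sqrt n\log^{3/2}n$. Take $d=\lceil\log n\rceil$, $K=\kappa$, $k=\lfloor5\kappa/d^4\rfloor$ and $\eta=e^{-8}$. Then $\Delta\le1/2$ and $s\le c_0/(4\log n)$. For large $n$, it follows that $z\le c_0$, $n^2s^{d+1}=o(1)$ and $k\ge2\log n$. So (9) applies and gives Part 2. ∎

## 6 Open Questions

1. For unrestricted spread, our bounds differ by a factor of $\log^{5/2}n$. What is the correct power of the logarithm?
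2. Algorithm 1 sums over all relabelings. Can a polynomial-time tester use $n^{2-\Omega(1)}$ steps for constant $\varepsilon$, even when the model is the walk on a dense random graph?
3. Our bounds are worst-case over models of a given spread. Which parameter of an individual model determines the cost of losing its labels?
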